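\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\aest}{\mathbf{A}}
\newcommand{\best}{\mathbf{B}}
\newcommand{\algB}{\mathcal{B}}
\newcommand{\csp}{\operatorname{CSP}}
\newcommand{\ideal}{\trianglelefteq}

\begin{document}

\title{A short proof that $CD(n)$ has bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carvalho, Dalmau, Markovi\'c and Mar\'oti showed that finite algebras in
$CD(4)$ have bounded width, and Barto and Kozik extended this to J\'onsson
chains of any length. We give a short, self-contained proof of both results.
It yields width $(2,k)$ for finite structures that are invariant under
J\'onsson terms and whose relations have arity at most $k$, where $k\geq 3$.
The only algebraic input is the list of J\'onsson identities.
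\end{abstract}

\maketitle

\section{Introduction}

Much of what is known about constraint satisfaction has been obtained by
algebraic means. For a fixed finite relational structure $\best$, the problem
$\csp(\best)$ asks whether an input structure has a homomorphism to $\best$.
Its complexity is governed by the operations that preserve the relations of
$\best$ \cite{BJK}. This point of view led Bulatov \cite{Bulatov17} and Zhuk
\cite{Zhuk20} to the dichotomy conjectured by Feder and Vardi \cite{FV}; see
\cite{Zhuk26} for a recent new proof.

The structures for which checking local consistency decides $\csp(\best)$ are
said to have bounded width. Larose and Z\'adori \cite{LZ} conjectured an
algebraic description of them, and algebras with J\'onsson terms were an early
test of that conjecture. Kiss and Valeriote \cite{KV} settled the class
$CD(3)$. Carvalho, Dalmau, Markovi\'c and Mar\'oti \cite{CDMM} settled $CD(4)$
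through a study of subdirect products with a simple, ideal free factor. Barto
and Kozik then treated every $CD(n)$ \cite{BKcd}, and the whole conjecture was
proved by them \cite{BKsd} and by Bulatov \cite{Bulatov09}. Sharper forms and
other proofs of the general theorem can be found in
\cite{Barto16,Kozik,Zhuk21,Brady}. These rest on the theory of absorption or of
strong subalgebras.

Here we prove the theorem of \cite{CDMM} with three short lemmas. The length of
the J\'onsson chain plays no role, so every $CD(n)$ is covered. The statement
is known, and the width we obtain also follows from \cite{BKsd,Barto16}. Our
contribution is the economy of the proof.

The closest earlier argument is Barto's treatment of the congruence
distributive case in \cite{Barto13}, which uses the Prague strategies of
\cite{BKsd}. Our main ideas come from that line of work. Shrinking the domains
to J\'onsson ideals is the method of \cite{BKcd,Barto13}, with a precursor in
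\cite{KV}. Propagating subsets along walks and selecting a maximal class of the
resulting preorder is the method of \cite{BKsd}, also used in
\cite{Barto13,Barto16}. Lemma~\ref{l:closed} is an instance of the principle,
familiar from these papers, that absorption preserves connectivity. The
computation that ends its proof occurs as one step in the proof of
\cite[Theorem~2.1]{KKMM}, whose authors credit their argument to Barto.

We simplify this approach in three ways.
\begin{itemize}
\item The given strategy stays fixed while the domains shrink, and the only
consistency asked of the smaller domains is arc consistency. Thus no
intermediate notion, such as a Prague strategy, has to be established or
preserved.
\item In the given strategy closed walks can be reversed
(Lemma~\ref{l:walks}). Hence only the symmetric case of the connectivity
principle is needed, and this can be read off from the identities. We need
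neither its directed version nor directed J\'onsson terms \cite{KKMM}.
\item The restrictions imposed in one shrinking step are equivalent to each
other inside every constraint. Hence all arities are handled at once, with no
reduction to binary relations and no tree patterns.
\end{itemize}
No congruences, simple algebras or iterated terms appear, and the proof uses
none of the results cited above.

\section{Preliminaries}

\subsection{Strategies and bounded width}

We follow the definitions of \cite{CDMM}. All algebras and structures are
finite, and a structure has finitely many relations. Let $\aest$ and $\best$ be
structures of the same vocabulary, with universes $A$ and $B$. A \emph{partial
homomorphism} is a map from a set $I\subseteq A$ to $B$ which sends each tuple
of a relation of $\aest$ with all entries in $I$ into the corresponding
relation of $\best$.

\begin{definition}
Let $0\le j<k$. A \emph{$(j,k)$-strategy} is a nonempty set $H$ of partial
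homomorphisms from $\aest$ to $\best$, closed under restriction, with the
following \emph{forth property}: whenever $I\subseteq J\subseteq A$,
$|I|\le j$ and $|J|\le k$, each member of $H$ with domain $I$ extends to a
member of $H$ with domain $J$.

The structure $\best$ has \emph{width $(j,k)$} if every $\aest$ that admits a
$(j,k)$-strategy has a homomorphism to $\best$. It has \emph{bounded width} if
this holds for some $j$ and $k$. An algebra has \emph{bounded width} if all
structures on its universe whose relations it preserves have bounded width.
\end{definition}

Binary relations are composed from left to right, and $R^m$ is the $m$-fold
composition of $R$. For a set $X$ we put
$X\circ R=\{b : (a,b)\in R\text{ for some }a\in X\}$.

\subsection{J\'onsson terms and ideals}

Ternary term operations $p_0,\dots,p_n$ of an algebra $\algB$ are
\emph{J\'onsson terms} if they satisfy
\[
\begin{array}{ll}
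p_0(x,y,z)\approx x,\qquad p_n(x,y,z)\approx z,\\
p_i(x,y,x)\approx x & \text{for all } i,\\
p_i(x,x,y)\approx p_{i+1}(x,x,y) & \text{for even } i<n,\\
p_i(x,y,y)\approx p_{i+1}(x,y,y) & \text{for odd } i<n.
\end{array}
\]
Such terms exist exactly when $\algB$ generates a congruence distributive
variety \cite{Jonsson}. The class $CD(n)$ consists of the algebras whose basic
operations are the members $p_1,\dots,p_{n-1}$ of such a chain. Operations act
on tuples and on maps coordinatewise.

The following are the J\'onsson ideals of \cite{BKcd,Barto13}. They differ from
the one-sided ideals of \cite{CDMM}.

\begin{definition}
Let $S$ be a subuniverse of a power of $\algB$. A subset $R\subseteq S$ is an
\emph{ideal} of $S$, written $R\ideal S$, if $p_i(r,s,r')\in R$ for all
$r,r'\in R$, all $s\in S$ and all $i$.
\end{definition}

\begin{observation}\label{o:ideals}
\leavevmode
\begin{enumerate}
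\item[(a)] Each one-element subset of $S$ is an ideal of $S$.
\item[(b)] If $R\ideal S$, then the projection of $R$ to any list of
coordinates is an ideal of the same projection of $S$.
\item[(c)] If $R\ideal S$ and $R'\ideal S'$, where $S$ is unary or binary and
$S'$ is binary, then $R\circ R'\ideal S\circ S'$.
\end{enumerate}
\end{observation}

Part (a) is the identity $p_i(x,y,x)\approx x$. For (b) and (c), apply $p_i$ to
the tuples that witness membership of its three arguments in the projections or
compositions.

\section{Main Theorem}

\begin{theorem}\label{t:main}
Let $\algB$ be a finite algebra with J\'onsson terms and let $k\ge 3$. Let
$\best$ be a structure on the universe of $\algB$ whose relations are preserved
by $\algB$ and have arity at most $k$. Then $\best$ has width $(2,k)$. In
particular, every finite algebra in $CD(4)$, or in any $CD(n)$, has bounded
width.
\end{theorem}

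A $(k-1,k)$-strategy is also a $(2,k)$-strategy, so the theorem includes the
width $(k-1,k)$ given by the proof in \cite{CDMM}.

For the rest of the paper we fix $\algB$, $\best$ and $k$ as in the theorem, a
structure $\aest$, and a $(2,k)$-strategy $H$. We must find a homomorphism from
$\aest$ to $\best$. From now on $x,y,z$ denote elements of $A$, and $I$ denotes
a subset of $A$ with at most $k$ elements. Let $H_I$ be the set of members of
$H$ with domain $I$. Maps with more than $k$ arguments are discarded.

As usual, we may assume that each $H_I$ is a subuniverse of $\algB^I$. Indeed,
replace each $H_I$ by the set of all maps $t(f_1,\dots,f_r)$, where $t$ is a
term operation and $f_1,\dots,f_r\in H_I$. These are partial homomorphisms,
because $t$ preserves the relations of $\best$. They form a strategy, because
$t(f_1,\dots,f_r)$ can be restricted or extended by restricting or extending
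each $f_i$.

\section{Relations along walks}

Put
\[
H_x=\{f(x) : f\in H_{\{x\}}\},\qquad
H_{xy}=\{(f(x),f(y)) : f\in H_{\{x,y\}}\}.
\]
The set $H_x$ is nonempty, since the empty map belongs to $H$ and extends to
$\{x\}$. The relation $H_{xx}$ is equality on $H_x$, and $H_{yx}=H_{xy}^{-1}$.
Closure under restriction and the forth property give
\begin{equation}\label{e:proj}
H_{xy}=\{(f(x),f(y)) : f\in H_I\}\qquad\text{whenever } x,y\in I.
\end{equation}
In particular, $H_I$ projects onto $H_x$ for each $x\in I$. Since $k\ge3$, we
may take $I=\{x,y,z\}$ in \eqref{e:proj} and obtain
\begin{equation}\label{e:triangle}
H_{xz}\subseteq H_{xy}\circ H_{yz}.
\end{equation}

A \emph{walk} from $x$ to $y$ is any sequence $w=(x_0,\dots,x_\ell)$ of
elements of $A$ with $\ell\geq 1$, $x_0=x$ and $x_\ell=y$. It determines the
subuniverse
\[
H_w=H_{x_0x_1}\circ\dots\circ H_{x_{\ell-1}x_\ell}
\]
of $\algB^2$, whose two projections are $H_x$ and $H_y$. If $v$ ends where $w$
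begins, we write $vw$ for $v$ followed by $w$, so that $H_{vw}=H_v\circ H_w$.

\begin{lemma}\label{l:walks}
If $w=(x_0,\dots,x_\ell)$ is a walk from $x$ to $y$, then
$H_{xy}\subseteq H_w$. If moreover $x=y$, then $H_w$ is reflexive on $H_x$ and
$H_w^{-1}\subseteq H_w^{\ell}$.
\end{lemma}

\begin{proof}
By \eqref{e:triangle}, deleting an inner entry of a walk can only shrink its
relation. Deleting all inner entries gives $H_{xy}\subseteq H_w$, which for
$x=y$ is reflexivity. When $x=y$, the reverse of $w$ is obtained by deleting
inner entries from the walk that goes round $w$ exactly $\ell$ times: keep
$x_{\ell-i}$ in round $i$, for $1\le i<\ell$.
\end{proof}

\begin{definition}
A \emph{reduction} is a family $C=(C_x)_{x\in A}$ of nonempty ideals
$C_x\ideal H_x$ such that, for every $I$, the set
\[
C_I=\{f\in H_I : f(x)\in C_x\text{ for all }x\in I\}
\]
projects onto $C_y$ for each $y\in I$. Given a reduction $C$, a \emph{link}
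along a walk $w$ from $x$ to $y$ is an ideal $R\ideal H_w$ whose first and
second projections are $C_x$ and $C_y$.
\end{definition}

By Observation~\ref{o:ideals}(c), a link along $v$ composed with a link along
$w$ is a link along $vw$. Also $C_I\ideal H_I$, since $H_I$ is a subuniverse
and $C_x\ideal H_x$ for each $x$. So by Observation~\ref{o:ideals}(b) and
\eqref{e:proj}, for $x,y\in I$ the relation
\begin{equation}\label{e:link}
\{(f(x),f(y)) : f\in C_I\}
\end{equation}
is a link along $(x,y)$. For $x=y$ it is equality on $C_x$.

The next lemma is the only place where we use the identities that chain
$p_0,\dots,p_n$ together.

\begin{lemma}\label{l:closed}
Let $C$ be a reduction, let $R$ be a link along a walk $w$ from $x$ to $x$, and
let $X\subseteq C_x$ satisfy $X\circ R\subseteq X$. If $a\in X$, $b\in C_x$ and
$(a,b)\in H_w$, then $b\in X$.
\end{lemma}

\begin{proof}
Suppose that $b\notin X$. View $R$ as a digraph on $C_x$. Every vertex has an
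incoming and an outgoing edge, and no edge leaves $X$. Following edges forwards
from $a$ and backwards from $b$, we therefore reach vertices $c\in X$ and
$d\notin X$, each lying on a directed cycle of $R$.

Since $R\subseteq H_w$ and $(a,b)\in H_w$, the vertices $c$ and $d$ are
connected in the digraph $H_w$ if directions are ignored. By
Lemma~\ref{l:walks}, they are then joined in $H_w$, in both directions, by
directed paths of every sufficiently large length. Taking for $m$ a large
common multiple of the lengths of the two cycles, we get
\[
(c,c),\,(d,d)\in R^m\qquad\text{and}\qquad (c,d),\,(d,c)\in H_w^m.
\]
Apply $p_i$ to $(c,c),(c,d),(d,d)$ and to $(c,c),(d,c),(d,d)$. As
$R^m\ideal H_w^m$, the elements $p_i(c,c,d)$ and $p_i(c,d,d)$ are related by
$R^m$ in both directions. Hence each of the sets
\[
P_i=\{p_i(c,c,d),\ p_i(c,d,d)\},\qquad 0\le i\le n,
\]
is either contained in $X$ or disjoint from $X$. By the J\'onsson identities,
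$P_0=\{c\}$, each $P_i$ with $i<n$ meets $P_{i+1}$, and $P_n=\{d\}$. So
$c\in X$ forces $d\in X$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}

\begin{lemma}\label{l:shrink}
Let $C$ be a reduction in which some $C_x$ has more than one element. Then
there is a reduction $D\neq C$ with $D_x\subseteq C_x$ for all $x$.
\end{lemma}

\begin{proof}
Call a pair $(x,X)$ a \emph{cut} if $X\ideal H_x$ and
$\emptyset\ne X\subsetneq C_x$. Cuts exist by Observation~\ref{o:ideals}(a).
Write $(x,X)\preceq(y,Y)$ if $Y=X\circ R$ for some link $R$ along a walk from
$x$ to $y$. This is a preorder on the finite set of cuts. Let $K$ be one of its
maximal classes. Thus any two members of $K$ are related in both directions,
and every cut above a member of $K$ lies in $K$.

We claim that for all $(x,X),(y,Y)\in K$,
\begin{equation}\label{e:agree}
a\in X\iff b\in Y\qquad
\text{whenever }(a,b)\in H_{xy}\cap(C_x\times C_y).
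\end{equation}
Choose a link $R$ along a walk $v$ from $x$ to $y$, and a link $S$ along a walk
$w$ from $y$ to $x$, with $X\circ R=Y$ and $Y\circ S=X$. Suppose that $b\in Y$.
Then $(a',b)\in R\subseteq H_v$ for some $a'\in X$. Also
$(b,a)\in H_{yx}\subseteq H_w$ by Lemma~\ref{l:walks}, so $(a',a)\in H_{vw}$.
Lemma~\ref{l:closed}, applied to the link $R\circ S$ along $vw$, gives
$a\in X$. The other implication is symmetric, and \eqref{e:agree} is proved.

Let $W$ be the set of all $x$ that occur in a member of $K$. Taking $x=y$ and
$a=b$ in \eqref{e:agree}, we see that for each $x\in W$ there is exactly one
set $D_x$ with $(x,D_x)\in K$. For $x\notin W$ put $D_x=C_x$. Each $D_x$ is a
nonempty ideal of $H_x$ contained in $C_x$, and $D\ne C$.

It remains to find, for given $I$, $y\in I$ and $b\in D_y$, a map $f\in D_I$
with $f(y)=b$. If $I\cap W=\emptyset$, then $D_I=C_I$ and such a map exists.
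Otherwise it suffices to find $f\in C_I$ with $f(y)=b$ and $f(x)\in D_x$ for
\emph{one} $x\in I\cap W$, because \eqref{e:agree} then gives $f(z)\in D_z$ for
\emph{all} $z\in I\cap W$.
\begin{itemize}
\item If $y\in W$, take $x=y$ and any $f\in C_I$ with $f(y)=b$.
\item If $y\notin W$, take any $x\in I\cap W$ and let $R$ be the link
\eqref{e:link}. The set $D_x\circ R$ is a nonempty subset of $C_y$, and by
Observation~\ref{o:ideals}(c) it is an ideal of $H_x\circ H_{xy}=H_y$. If it
were a proper subset of $C_y$, then $(y,D_x\circ R)$ would be a cut above
$(x,D_x)$, and $y$ would lie in $W$. Hence $D_x\circ R=C_y$. In particular
$b\in D_x\circ R$, which provides the required $f$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The family $(H_x)_{x\in A}$ is a reduction, by \eqref{e:proj}. Finitely many
applications of Lemma~\ref{l:shrink} lead from it to a reduction $C$ in which
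each $C_x$ has a single element $s(x)$. Every $C_I$ is nonempty, so the
restriction of the map $s\colon A\to B$ to any set of at most $k$ elements
belongs to $H$ and is a partial homomorphism. A tuple in a relation of $\aest$
has at most $k$ entries. Therefore $s$ is a homomorphism from $\aest$ to
$\best$.
\end{proof}

\end{document}
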